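\documentclass[aps,prapplied,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Entanglement-assisted capacity of thermal bosonic channels without joint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pre-shared entanglement raises the classical capacity of a noisy bosonic channel by a factor that diverges at low power. Receivers designed to capture this gain act coherently across many channel uses, whereas symbol-by-symbol detection has been associated with a gain of at most two. Here, we prove that joint detection is unnecessary if the sender may measure a block of his entangled modes collectively. We assume ideal idler storage, optics and photon counting. A receiver that mixes each channel output with $L-1$ idlers on a fixed passive interferometer and counts photons then approaches the entanglement-assisted capacity as $L\to\infty$. This holds for every thermal-loss, amplifier and additive-noise channel, at every signal power. For weak signals in nonzero noise, one idler per use suffices: the optical parametric amplifier receiver attains the capacity to leading order, and it attains the entanglement-assisted covert capacity of the thermal-loss channel. The receivers are explicit. The transmitter uses a random codebook, and we do not show that it is efficient.
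\end{abstract}

\maketitle

\section{Introduction}

Entanglement improves communication~\cite{BSST} and sensing~\cite{Tan} even over channels noisy enough to destroy it. For a lossy bosonic channel with a bright thermal background, the ratio of the entanglement-assisted (EA) capacity $C_E$ to the unassisted capacity $C$ grows as $\ln(1/N_S)$ when the signal power $N_S$ decreases~\cite{BSST,HW}. Shi, Zhang and Zhuang~\cite{SZZ} showed that phase modulation of the two-mode squeezed vacuum (TMSV) attains $C_E$ in the limit of strong noise, and that the logarithm carries over to covert communication. Their explicit receivers, which include the optical parametric amplifier (OPA) receiver of Ref.~\cite{GE}, gain at most a factor of two. A constant gain has since been observed~\cite{Hao}.

Later designs obtain the logarithm by joint detection, that is, by coherent processing across many channel uses. They combine sum-frequency generation~\cite{GZB,Cox}, or heterodyne detection and feed-forward~\cite{C2D}, with an interferometer that spans a codeword. Cox \emph{et al.}~\cite{Cox} also proposed an adaptive nondestructive measurement to close the remaining gap to $C_E$ for weak signals in strong noise.

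There are good reasons to expect that joint detection is needed. Reference~\cite{Cox} associates the ceiling $2C$ with symbol-by-symbol measurements. Superdense coding~\cite{BW} measures each output separately, but its continuous-variable version fails to beat $C$ for weak signals in strong noise~\cite{Sohma}. Without pre-shared entanglement, no collective encoding can compensate for a product measurement~\cite{KR}.

We show that with pre-shared entanglement, collective encoding compensates completely. Under the idealizations stated in Section~\ref{sec:overview}, we prove three results. 1) A fixed passive interferometer and photon counters, acting on one channel output at a time, approach $C_E$ as the number of idlers grows, for all values of loss, gain, noise and power (Section~\ref{sec:multi}). 2) The OPA receiver, with one idler and one photon counter, attains the full logarithmic advantage (Section~\ref{sec:opa}). 3) The same receiver attains the EA covert capacity of Ref.~\cite{GBB}, where a practical receiver for this task was left open (Section~\ref{sec:covert}).

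The coding step (Section~\ref{sec:code}) adapts known ideas. It is Gel'fand--Pinsker precoding~\cite{GP} for a sender who is entangled with the channel state~\cite{Dupuis}, carried out by the construction used in measurement compression~\cite{Winter}. Our contribution is to treat the receiver's idlers as that channel state, and to construct ensembles for which photon counting is asymptotically optimal. Their analysis uses the quantum central limit theorem~\cite{CH,GVV}.

\section{Overview}
\label{sec:overview}

Bob sends a message to Alice over $n$ channel uses. Beforehand, they share a fixed number of TMSV pairs for each use. We write $A$ for Alice's halves of the pairs that belong to one use, and call them idlers. Her receiver is \emph{mode-wise} if she applies the same measurement to each received mode $R$ together with its own idlers $A$. The measurement depends neither on the codebook nor on earlier outcomes, and all further processing is classical. Idler storage, optics and photon-number-resolving detection are ideal throughout. Bob may perform any quantum operation.

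Bob begins by measuring his halves of the pairs. The outcome is a codeword $\bm u$, and it leaves the idlers in a state that depends on $\bm u$. He cannot choose the outcome. He can, however, choose the list from which it is drawn, provided that the list is long enough to reproduce Alice's average state. He selects the list according to his message.

The idlers alone cannot reveal which list was used. When the signal interferes with them, Alice's photon counts become a cleaner record of $\bm u$ than the idlers were. She can then identify $\bm u$ among the codewords of many lists, and so learns the message.

\section{Thermal bosonic channels: Notation and known results}
\label{sec:channel}

Let $\cL=\cL^{\kappa,N_B}$ be the phase-covariant Gaussian channel that multiplies the mean field by $\sqrt\kappa$ and maps the mean photon number $N$ to $N_R=\kappa N+N_B$. We allow all physical values,
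\begin{equation}
\kappa>0,\qquad N_B\ge\max(0,\kappa-1).
\label{range}
\end{equation}
The cases $\kappa<1$, $\kappa=1$ and $\kappa>1$ are thermal loss, additive noise and amplification. We write $\tau_N$ for the thermal state of mean photon number, or brightness, $N$. Its entropy is $g(N)=(N+1)\ln(N+1)-N\ln N$, and all information is measured in nats.

Send one half of a TMSV of brightness $N$ through $\cL$, and let $\rho_{RI}$ be the state of the output and the other half. It is Gaussian, with $\langle\hat a_R\hat a_I\rangle^2=\kappa N(N+1)$. Let $\Delta$ be the smaller root of
\begin{equation}
f(y)=y(N_R+N+1-y)-\kappa N(N+1),
\end{equation}
and put
\begin{equation}
N_+=N_R-\Delta,\quad N_-=N-\Delta,\quad s=\frac{\Delta}{N_++N_-+1}.
\end{equation}
Comparison of second moments shows that
\begin{equation}
\begin{aligned}
\hat a_R&=\sqrt{1+s}\,\hat a_++\sqrt s\,\hat a_-^\dagger,\\
\hat a_I&=\sqrt{1+s}\,\hat a_-+\sqrt s\,\hat a_+^\dagger,
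\end{aligned}
\label{normal}
\end{equation}
where the normal modes $\hat a_\pm$ are in the state $\tau_{N_+}\otimes\tau_{N_-}$.

Direct substitution gives $f(N)=N(N_B+1-\kappa)$, $f(N_R)=N_B(N+1)$ and $f(\kappa N/(N_B+1))\le0$. Since $f$ is concave and its roots sum to $N_R+N+1$,
\begin{equation}
\frac{\kappa N}{N_B+1}\le\Delta\le\min(N,N_R).
\label{Delta}
\end{equation}
Both $N_\pm$ are positive when the second inequality in Eq.~\eqref{range} is strict.

With $N_S$ photons per use on average, the unassisted capacity is $C=g(\kappa N_S+N_B)-g(N_B)$~\cite{GGCH}. The EA capacity is the mutual information of $\rho_{RI}$ at $N=N_S$~\cite{HW,BSST,HS},
\begin{equation}
C_E=g(N_S)+g(N_R)-g(N_+)-g(N_-).
\label{CE}
\end{equation}
For fixed $\kappa$ and $N_B>0$, expansion at $N_S\to0$ gives
\begin{equation}
C_E=\frac{\kappa N_S}{N_B+1}\ln\frac1{N_S}+O(N_S).
\label{CEweak}
\end{equation}
We call a rate \emph{achievable} if the average error probability vanishes as $n\to\infty$ and the transmitted block never contains more than $nN_S$ photons. This implies the mean constraint, so no achievable rate exceeds $C_E$.

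\section{Encoding---precoding by measurement}
\label{sec:code}

Fix a mode-wise receiver, and let $\sigma$ be the thermal state of its idlers $A$. Consider a countable ensemble $\{p(u),\psi^u_{SA}\}$ of signal-idler states, with idler marginals $\sigma_u$. Let $Z$ be Alice's outcome when $S$ is sent through $\cL$. Define
\begin{equation}
\chi=S(\sigma)-\sum_up(u)S(\sigma_u),\quad H(U|A)=H(U)-\chi,
\end{equation}
where $S(\cdot)$ and $H(\cdot)$ are the von Neumann and Shannon entropies.

\begin{lemma}
\label{lem:code}
Suppose that $\sum_up(u)\sigma_u=\sigma$, that $H(U)<\infty$, and that the mean signal photon number of the ensemble is less than $N_S$. For any conditional distribution $Q(u|z)$, every rate below
\begin{equation}
r=H(U|A)+\E\ln Q(U|Z)
\label{rate}
\end{equation}
is achievable with this receiver.
\end{lemma}

We describe the transmitter here and give the proof in Appendix~\ref{app:code}. Each message $m$ has a list of codewords $\bm u_{mk}$, $1\le k\le K$, with $K$ slightly above $e^{n\chi}$. Write $\sigma_{\bm u}=\bigotimes_i\sigma_{u_i}$ and $\bar\sigma_m=K^{-1}\sum_k\sigma_{\bm u_{mk}}$. Bob measures his halves of the pairs with the Kraus operators
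\begin{equation}
\hat M_k=K^{-1/2}\big(\sigma_{\bm u_{mk}}^{T}\big)^{1/2}\big(\bar\sigma_m^{T}\big)^{-1/2},
\label{kraus}
\end{equation}
where $T$ is transposition in the number basis. He then prepares each signal separately, by an operation determined by the corresponding letter of $\bm u_{mk}$. Equation~\eqref{kraus} is a square-root measurement. It usually appears in the decoder, but here it is performed in the sender's laboratory before transmission.

\section{Receiver structures}

\subsection{OPA receiver}
\label{sec:opa}

The OPA receiver combines the received mode with one idler $\hat a_I$ and counts the photons in $\sqrt{1+s}\,\hat a_I-\sqrt s\,\hat a_R^\dagger$, where $1+s$ is the gain.

\begin{theorem}
\label{thm:opa}
Assume Eq.~\eqref{range} and $0<N_S<1/26$. With one TMSV of brightness $1/2$ per use and a suitable fixed gain, the mode-wise OPA receiver achieves the rate
\begin{equation}
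\frac{\kappa N_S}{N_B+1}\ln\frac1{26N_S}.
\label{oparate}
\end{equation}
For fixed $\kappa$ and $N_B>0$, this is $C_E-O(N_S)$, and its ratio to $C_E$ tends to one as $N_S\to0$.
\end{theorem}

\begin{proof}
The photon number $X$ of the idler has the law $\frac23\,3^{-x}$. Choose $0<N<1/2$, put $t=3N/(N+1)<1$, and define a binary variable $U$ by
\begin{equation}
\Pr[U=0|X=x]=Q(0|x)=\tfrac12t^x.
\end{equation}
Let $\sigma_u$ be the number-diagonal state given by the law of $X$ conditioned on $U=u$. Then $p(0)=(N+1)/3$ and $\sigma_0=\tau_N$. Take $\psi^0$ to be the TMSV of brightness $N$, and $\psi^1=\ket0\bra0\otimes\sigma_1$. The mean signal photon number is $N_S'=N(N+1)/3$. The idler states commute, so Eq.~\eqref{rate} becomes
\begin{equation}
r=\E\big[\ln Q(U|Z)-\ln Q(U|X)\big].
\end{equation}
Set the gain to the value $1+s$ of Eq.~\eqref{normal}.

If $U=0$, the detected mode is $\hat a_-$. Thus $Z$ has mean $N-\Delta$, while $X$ has mean $N$. Since $\ln Q(0|x)$ is affine in $x$, this case contributes exactly $p(0)\Delta\ln(1/t)$ to $r$.

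If $U=1$, the received mode is in the state $\tau_{N_B}$ and is independent of the idler. The OPA then acts on the idler as $\cL^{1+s,\,s(N_B+1)}$. This channel is pure loss followed by a quantum-limited amplifier~\cite{CGH}. The amplifier never removes a photon, and the loss removes each photon with probability
\begin{equation}
\frac{sN_B}{1+s(N_B+1)}\le sN_B\le\Delta.
\end{equation}
The last step uses $N_++N_-+1\ge N_R-N+1\ge N_B$. Therefore $X$ and $Z$ can be coupled so that
\begin{equation}
\Pr[U=1,Z<X]\le\Delta\,\E X=\Delta/2.
\label{lost}
\end{equation}
The function $\ln Q(1|x)$ is increasing and takes values in $[-\ln2,0]$. Hence this case contributes at least $-\frac12\Delta\ln2$.

We have $p(0)\ge1/3$ and $1/t\ge1/(9N_S')$. Equation~\eqref{Delta} gives $p(0)\Delta\ge\kappa N_S'/(N_B+1)$. For $N_S'<1/26$, the two contributions therefore sum to
\begin{equation}
r\ge\frac{\kappa N_S'}{N_B+1}\ln\frac1{18\sqrt2\,N_S'}.
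\label{oparaw}
\end{equation}
Since $18\sqrt2<26$, this exceeds Eq.~\eqref{oparate} when $N_S'$ is slightly below $N_S$, and Lemma~\ref{lem:code} applies. The last assertion follows from Eq.~\eqref{CEweak}.
\end{proof}

The transmitter is simple to describe in this case. The operators~\eqref{kraus} are diagonal in photon number, and they return a codeword of the list with probability proportional to its likelihood. The remaining step is a shutter: Bob sends his mode when $u_i=0$ and blocks it otherwise.

For the parameters of Ref.~\cite{SZZ}, $\kappa=N_S=10^{-3}$ and $N_B=10^4$, Eq.~\eqref{oparate} exceeds $3.6\,C$, while $C_E\approx6.9\,C$. With the binary phase code and hard decisions analyzed there, the OPA receiver reaches about $1.27\,C$.

\subsection{Covert communication}
\label{sec:covert}

Let $0<\kappa<1$ and $N_B>0$. A warden observes the other output of the channel's beam splitter. When Bob is silent, each of these modes is in the state $\tau_{N_W}$, with $N_W=\kappa N_B/(1-\kappa)$. A code is $\delta$-covert if the warden's state $\rho_W$, averaged over the message and any shared secret, satisfies $D(\rho_W\|\tau_{N_W}^{\otimes n})\le\delta$. By Theorem~2 of Ref.~\cite{GBB}, the longest message that can be sent reliably and covertly with EA has $(1+o(1))\Lambda\sqrt n\ln n$ nats, where
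\begin{equation}
\Lambda=\frac{\kappa\,c_\delta}{2(N_B+1)},\quad c_\delta=\frac{\sqrt{2\delta N_W(N_W+1)}}{1-\kappa}.
\end{equation}

\begin{corollary}
\label{cor:covert}
Fix $0<\kappa<1$, $N_B>0$ and $\delta>0$. With a secret codebook and a gain chosen according to $n$, the mode-wise OPA receiver supports $\delta$-covert transmission of $(1-o(1))\Lambda\sqrt n\ln n$ nats with vanishing error.
\end{corollary}

The proof is in Appendix~\ref{app:covert}.

\subsection{Passive multiport receiver}
\label{sec:multi}

The multiport receiver feeds the received mode and $L-1$ idlers into a lossless passive interferometer whose output modes $\hat c_j$ satisfy
\begin{equation}
\hat a_R=\frac1{\sqrt L}\sum_{j=1}^L\hat c_j.
\end{equation}
A Fourier interferometer is one example. The outcome $Z$ is the list of the $L$ photon counts.

\begin{theorem}
\label{thm:main}
Assume Eq.~\eqref{range} and $N_S>0$. Let the idlers be halves of TMSVs of brightness $N_R=\kappa N_S+N_B$. Every rate below $C_E$ is achievable with the mode-wise multiport receiver for all sufficiently large $L$.
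\end{theorem}

The idea is to find states that are diagonal in the detected photon numbers, but in which $R$ is correlated with the idlers as it is in $\rho_{RI}$. A count distribution that decays geometrically behaves like a thermal mode, and supplies $\hat a_+$ in Eq.~\eqref{normal}. One that grows geometrically behaves like an inverted mode, and supplies $\hat a_-^\dagger$. We use distributions that first grow and then decay, with the position of the peak as the code letter.

\emph{Reference state.} Fix $0<\nu<N_S$. Let $\psi^\nu_{SI}$ be a TMSV of brightness $N_S-\nu$, with $\nu$ photons of classical Gaussian noise added to $S$. Then $\rho_{RI}=\cL(\psi^\nu)$ is the state of Section~\ref{sec:channel} with $N=N_S-\nu$ and with $N_B+\kappa\nu$ in place of $N_B$. Its output brightness is still $\kappa N_S+N_B$, its parameters $N_\pm$ and $s$ are positive, and $I(R;I)_\rho\to C_E$ as $\nu\to0$.

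\emph{Ensemble.} Put
\begin{equation}
\begin{gathered}
q=\frac{N_R}{N_R+1},\qquad q_\pm=\frac{N_\pm}{N_\pm+1},\\
\mu_+=\ln\frac q{q_+},\qquad\mu_-=\ln\frac1{qq_-}.
\end{gathered}
\end{equation}
Both $\mu_\pm$ are positive, because $N_+<N_R$. Let $w$ be the distribution on $\mathbb Z$ proportional to $e^{-\mu_+k}$ for $k\ge0$ and to $e^{\mu_-k}$ for $k\le0$. For $u\in\mathbb Z$ and integer $z\ge0$, define
\begin{equation}
P(u,z)=(1-q)q^z\,w(z-u).
\end{equation}
The marginal of $z$ is thermal with mean $N_R$, and
\begin{equation}
\frac{P(u,z+1)}{P(u,z)}=
\begin{cases}q_+,&z\ge u,\\1/q_-,&z<u.\end{cases}
\label{ratio}
\end{equation}

Draw $L$ independent pairs $(u_j,z_j)$ from $P$. Let $U=(u_1,\dots,u_L)$, and put $z_j$ photons in mode $\hat c_j$. Expressed in the input modes of the interferometer, this defines a state $P_{URA}$. A passive interferometer preserves a product of equal thermal states, so
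\begin{equation}
P_{RA}=\tau_{N_R}\otimes\tau_{N_R}^{\otimes(L-1)}.
\label{product}
\end{equation}

\emph{Rate.} Take $Q(u|z)=\prod_jw(z_j-u_j)$ and define
\begin{equation}
\hat E_L=-\sum_j\ln w(\hat c_j^\dagger\hat c_j-u_j).
\end{equation}
The state $P_{URA}$ is diagonal in the counts, so $\Tr\hat E_LP=H(U|RA)_P$. Equation~\eqref{product} gives $H(U|A)_P-H(U|RA)_P=I(R;UA)_P$. Hence, for any input ensemble $\psi^{(L)}_{USA}$ with marginal $P_{UA}$, Eq.~\eqref{rate} becomes
\begin{equation}
r_L=I(R;UA)_P-\Tr\hat E_L\big[\cL(\psi^{(L)})-P\big].
\label{rL}
\end{equation}
Both terms are controlled by the following lemma, proved in Appendix~\ref{app:clt}. Write
\begin{equation}
\hat E_\infty=\mu_+\hat a_+^\dagger\hat a_++\mu_-\hat a_-^\dagger\hat a_-.
\end{equation}

\begin{lemma}
\label{lem:limit}
(a) $\liminf_{L\to\infty}I(R;UA)_P\ge I(R;I)_\rho$.

(b) Let $\psi_{SI}$ have marginal $\rho_I$, with $S$ supported on finitely many number states. There are ensembles $\psi^{(L)}_{USA}$ with marginal $P_{UA}$ whose mean signal photon number tends to that of $\psi$, and for which
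\begin{equation}
\Tr\hat E_L\big[\cL(\psi^{(L)})-P\big]\to\Tr\hat E_\infty\big[\cL(\psi)-\rho\big].
\label{penalty}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Obtain $\psi$ from $\psi^\nu$ by testing whether $S$ has fewer than $d$ photons, and replacing $S$ by vacuum if it does not. This preserves the marginal on $I$ and lowers the mean signal photon number strictly below $N_S$. The ensembles of Lemma~\ref{lem:limit}(b) therefore meet the power condition of Lemma~\ref{lem:code} for large $L$. Their average idler state is correct by Eq.~\eqref{product}, and $H(U)$ is finite because $U$ has exponential tails. By Eq.~\eqref{rL},
\begin{equation}
\liminf_{L\to\infty}r_L\ge I(R;I)_\rho-\Tr\hat E_\infty\big[\cL(\psi)-\rho\big].
\end{equation}
As $d\to\infty$, the second moments of $\psi$ tend to those of $\psi^\nu$. Since $\hat E_\infty$ is quadratic, the last term tends to zero. Choosing first $\nu$ small and then $d$ large brings the right side arbitrarily close to $C_E$.
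\end{proof}

\section{Implementation requirements}

Neither receiver needs feed-forward, nondestructive detection or an interaction between different channel uses. The multiport receiver does not need squeezing either. The protocols do place three demands elsewhere.

First, Bob must store and collectively measure a block of modes, and Alice's idlers must be kept until the signals arrive. We have not constructed an efficient circuit for Eq.~\eqref{kraus}. For the OPA receiver it is the coherent version of a classical sampling task, so structured classical codes are natural candidates.

Second, the losses in Alice's laboratory must be very small. The estimate~\eqref{lost} charges for each lost idler photon, and the total charge must remain below the rate, which is tiny when $\kappa N_S\ll N_B$. We make no claim for present-day efficiencies.

Third, Theorem~\ref{thm:main} gives no bound on the number of ports needed to come within a given distance of $C_E$. The bound in Theorem~\ref{thm:opa} is explicit and uses one idler.

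\section{Conclusion}

With ideal components and a collective transmitter, the EA capacity of a thermal bosonic channel can be approached by measuring each output separately with passive optics and photon counters. The logarithmic advantage, and the $\sqrt n\ln n$ law for covert communication with its optimal constant, are already within reach of a single OPA. The factor of two found in earlier work is thus a property of the encodings considered there, and does not limit symbol-by-symbol detection in general.

Our construction uses the fact that both normal modes of $\rho_{RI}$ enter the one operator $\hat a_R$. It remains open which other quantum channels admit a capacity-achieving receiver without joint detection.

\appendix

\section{Proof of the coding lemma}
\label{app:code}

Fix $\epsilon>0$. Use $\lfloor e^{n(r-5\epsilon)}\rfloor$ messages and $K=\lceil e^{n(\chi+3\epsilon)}\rceil$, and draw all letters of all codewords independently from $p$.

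\emph{Covering.} Let $\Pi$ project onto the eigenvalues of $\sigma^{\otimes n}$ that are at least $e^{-n[S(\sigma)+\epsilon]}$. Let $\Pi_{\bm u}$ project onto the eigenvalues of $\sigma_{\bm u}$ that are at most $e^{-n[S(\sigma)-\chi-\epsilon]}$. By the law of large numbers, both $\E\Tr\Pi\sigma_{\bm u}$ and $\E\Tr\Pi_{\bm u}\sigma_{\bm u}$ tend to one. The gentle measurement lemma~\cite{gentle} shows that $Y_{\bm u}=\Pi\,\Pi_{\bm u}\sigma_{\bm u}\Pi$ satisfies $\E\|Y_{\bm u}-\sigma_{\bm u}\|_1\to0$. By independence and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{aligned}
\E\Big\|\frac1K\sum_kY_{\bm u_{mk}}-\E Y_{\bm u}\Big\|_1
&\le\sqrt{\frac{\Tr\Pi\;\E\Tr Y_{\bm u}^2}K}\\
&\le e^{-n\epsilon/2}.
\end{aligned}
\end{equation}
Hence $\E\|\bar\sigma_m-\sigma^{\otimes n}\|_1\to0$.

\emph{Encoding.} For an idler state $\varsigma$, write $\ket{\sqrt\varsigma}=\sum_{\bm x}\ket{\bm x}\otimes\sqrt\varsigma\ket{\bm x}$, where $\bm x$ runs over the number basis. The shared state is $\ket{\sqrt{\sigma^{\otimes n}}}$. By the Powers--St{\o}rmer inequality~\cite{PS}, its squared distance from $\ket{\sqrt{\bar\sigma_m}}$ is at most $\|\bar\sigma_m-\sigma^{\otimes n}\|_1$.

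The operators~\eqref{kraus} extend to contractions that define a measurement on the support of $\bar\sigma_m^T$. We complete it arbitrarily. They satisfy
\begin{equation}
\hat M_k\ket{\sqrt{\bar\sigma_m}}=K^{-1/2}\ket{\sqrt{\sigma_{\bm u_{mk}}}}.
\end{equation}
Since $\psi^u_{SA}$ extends $\sigma_u$, some channel on Bob's side converts the purification $\ket{\sqrt{\sigma_u}}$ into $\psi^u_{SA}$. He applies these channels letter by letter.

The resulting state has vanishing expected trace distance from an ideal state, in which $k$ is uniform and the signals and idlers are in $\bigotimes_i\psi^{u_i}$ with $\bm u=\bm u_{mk}$. It suffices to analyze this ideal state. Averaged over the codebook, its uses are independent and identically distributed. Its total signal photon number is therefore at most $nN_S$ with probability tending to one. Bob tests this condition and sends vacuum on failure, which causes a vanishing disturbance.

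\emph{Decoding.} The variable $\ln[Q(U|Z)/p(U)]$ has mean $r+\chi$. Alice looks for a unique codeword with
\begin{equation}
\sum_{i=1}^n\ln\frac{Q(u_i|z_i)}{p(u_i)}\ge n(r+\chi-\epsilon).
\end{equation}
The true codeword passes with probability tending to one. Every other codeword is independent of the outcomes, and by Markov's inequality it passes with probability at most $e^{-n(r+\chi-\epsilon)}$. The union bound over these codewords is at most $2e^{-n\epsilon}$. The expected error therefore vanishes, and some codebook does at least as well as the average.\qed

\section{Covertness of the OPA protocol}
\label{app:covert}

Fix $0<c<c_\delta$, and use the ensemble of Theorem~\ref{thm:opa} with $N_S'=c/\sqrt n$. Keep the random codebook secret, and omit the photon-number test.

Appendix~\ref{app:code} then applies the law of large numbers to three variables: the logarithmic eigenvalues of $\sigma$ and of $\sigma_U$, and $\ln[Q(U|Z)/p(U)]$. Their variances stay bounded as $N\to0$. Indeed, a large coefficient occurs only for $U=0$, where a geometric variable of mean at most $N$ is multiplied by $O(\ln(1/N))$. Chebyshev's inequality therefore permits $\epsilon=\sqrt{(\ln n)/n}$. By Eq.~\eqref{oparaw}, the error vanishes at the message length
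\begin{equation}
\frac{\kappa c}{2(N_B+1)}\sqrt n\ln n-O(\sqrt{n\ln n}).
\end{equation}

The averaged signal state is number diagonal. Its law $F'$ has vanishing total variation distance from the product law $F$ of $[p(0)\tau_N+p(1)\ket0\bra0]^{\otimes n}$. Bob applies the diagonal Kraus operator $\sqrt{\min(1,F/F')}$. On failure, he sends a number state drawn from the normalized positive part of $F-F'$. The failure probability tends to zero, so reliability is preserved, and the averaged law is now exactly $F$.

The warden's modes are then independent, each in the state $p(0)\tau_{N_W+h}+p(1)\tau_{N_W}$, with $h=(1-\kappa)N$. Let $\ell$ be the likelihood ratio of this state relative to $\tau_{N_W}$. Summing geometric series gives, with expectations in $\tau_{N_W}$,
\begin{equation}
\E(\ell-1)^2=\frac{p(0)^2h^2}{N_W(N_W+1)-h^2}
\end{equation}
and $\E|\ell-1|^3=O(h^3)$. Now use $\ell\ln\ell\le(\ell-1)+\frac12(\ell-1)^2+|\ell-1|^3$ and $p(0)N=c/\sqrt n$. The total relative entropy is at most $\delta c^2/c_\delta^2+O(n^{-1/2})$, which is below $\delta$ for large $n$. Letting $c$ approach $c_\delta$ slowly proves Corollary~\ref{cor:covert}.\qed

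\section{The many-port limit}
\label{app:clt}

\subsection{Two-point functions}

Purify one detected mode by a mirror mode,
\begin{equation}
\omega=\sum_{u,z}\sqrt{P(u,z)}\,\ket{u,z,z}.
\end{equation}
Every operator below is block diagonal in $u$, so $u$ can be regarded as classical. Split the annihilation operator of the detected mode as $\hat c=\hat c_++\hat c_-$. The part $\hat c_+$ contains the transitions $z+1\to z$ with $z\ge u$, and $\hat c_-$ contains those with $z<u$. Define $\tilde c_\pm$ on the mirror in the same way. Equation~\eqref{ratio} gives
\begin{equation}
\hat c_+\omega=\sqrt{q_+}\,\tilde c_+^\dagger\omega,\qquad
\hat c_-^\dagger\omega=\sqrt{q_-}\,\tilde c_-\omega,
\label{kms}
\end{equation}
and the same relations hold with the two modes exchanged. The vectors $\omega$, $\hat c_+^\dagger\omega$, $\tilde c_+^\dagger\omega$, $\hat c_-\omega$ and $\tilde c_-\omega$ have disjoint supports, so they are orthogonal.

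Write $\|\hat c_+^\dagger\omega\|^2=\alpha(N_++1)$ and $\|\hat c_-\omega\|^2=\beta(N_-+1)$. The corresponding mirror vectors have the same norms. By Eq.~\eqref{kms},
\begin{equation}
\begin{aligned}
N_R&=\|\hat c\,\omega\|^2=\alpha N_++\beta(N_-+1),\\
N_R+1&=\|\hat c^\dagger\omega\|^2=\alpha(N_++1)+\beta N_-.
\end{aligned}
\end{equation}
The solution is $\alpha=1+s$ and $\beta=s$.

Now purify $\rho_{RI}$ by a vector $\Omega$ in which each pair $(\hat a_\pm,\tilde a_\pm)$ is a TMSV. It satisfies $\hat a_\pm\Omega=\sqrt{q_\pm}\,\tilde a_\pm^\dagger\Omega$, and likewise with the modes exchanged. Its four creation vectors are orthogonal, with squared norms $N_\pm+1$. Consequently the correspondence
\begin{equation}
\hat a_+\leftrightarrow\frac{\hat c_+}{\sqrt{1+s}},\qquad
\hat a_-\leftrightarrow\frac{\hat c_-^\dagger}{\sqrt s},
\label{dict}
\end{equation}
together with its mirror version, preserves all means and all ordered two-point functions. It maps $\hat a_R$ to $\hat c$.

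\subsection{Convergence of circuits}

A \emph{field} $\hat y$ is a real linear combination of the quadratures of the four modes in $\Omega$. Its image $\hat y_1$ under Eq.~\eqref{dict} is essentially self-adjoint, because the number states are analytic vectors. On the $L$ copies, define
\begin{equation}
\Omega_L=\omega^{\otimes L},\qquad\hat y_L=\frac1{\sqrt L}\sum_{j=1}^L\hat y_1^{(j)}.
\end{equation}
When $\hat y$ is a quadrature of $\hat a_R$, the operator $\hat y_L$ is exactly that quadrature of the interferometer's input port $R$.

Let $\mathcal K$ be a separable auxiliary Hilbert space, independent of $L$, that contains some bosonic modes. We use four types of gates:
\begin{enumerate}
\item[(i)] $e^{i\hat y}$ for a field $\hat y$;
\item[(ii)] a bounded operator on $\mathcal K$;
\item[(iii)] a bounded operator on $R$ and $\mathcal K$;
\item[(iv)] $e^{i\hat y\otimes\hat v}$, with $\hat v$ a quadrature of an auxiliary mode.
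\end{enumerate}
Each gate has an $L$-port version, obtained by replacing $\hat y$ with $\hat y_L$ and reading $R$ as the input port.

We also use the quantum continuity theorem: if the characteristic functions of a sequence of states converge pointwise to that of a state, the sequence converges to that state in trace norm~\cite{CH,LSW}.

\begin{lemma}
\label{lem:clt}
For every finite product $T$ of these gates and every $\zeta\in\mathcal K$, the expectation of its $L$-port version $T_L$ in $\Omega_L\otimes\zeta$ tends to the expectation of $T$ in $\Omega\otimes\zeta$.
\end{lemma}

\begin{proof}
For types (i) and (ii), this is the central limit theorem~\cite{GVV}, whose proof we recall. Given fields $\hat y^1,\dots,\hat y^k$, expand $\phi(\lambda)=\bra\omega\prod_le^{i\lambda\hat y_1^l}\ket\omega$ in the operators $e^{i\lambda\hat y_1^l}-1$. Terms with three or more such factors are $o(\lambda^2)$, because the outer factors are differentiable on $\omega$ and the inner ones tend strongly to zero. The means vanish, so $\phi(\lambda)=1-\Gamma\lambda^2+o(\lambda^2)$, where
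\begin{equation}
\Gamma=\frac12\sum_l\langle(\hat y^l)^2\rangle_\Omega+\sum_{l<l'}\langle\hat y^l\hat y^{l'}\rangle_\Omega.
\end{equation}
Thus $\phi(L^{-1/2})^L\to e^{-\Gamma}$, which is the Gaussian expectation.

We proceed by induction on the number of gates of types (iii) and (iv). The rightmost such gate $G$ acts on a product vector $\xi_L\otimes\zeta'$, whose limiting counterpart is $\xi\otimes\zeta'$. It suffices to find a finite sum $G'$ of products of types (i) and (ii) for which $\|(G-G')\xi\otimes\zeta'\|$ is arbitrarily small and
\begin{equation}
\|(G_L-G'_L)\xi_L\otimes\zeta'\|\to\|(G-G')\xi\otimes\zeta'\|.
\label{approx}
\end{equation}
The other gates have norms independent of $L$, so $G$ can then be replaced by $G'$.

For type (iii), the Weyl operators of $R$ and the bounded operators on $\mathcal K$ generate a strongly dense algebra, in which we choose $G'$. The reduced state of $R$ in $\xi_L$ converges in trace norm, by the case already proved and the continuity theorem. This gives Eq.~\eqref{approx}.

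For type (iv), obtain $G'$ by replacing $\hat v$ with a finite-valued step function of $\hat v$ that approximates it. The squared norms in Eq.~\eqref{approx} are integrals over the spectral measure of $\hat v$ in $\zeta'$. Their integrands are bounded by $4$ and involve only gates of type (i). Both required properties follow by dominated convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

For an auxiliary mode $\hat e$, let
\begin{equation}
\hat B_\theta(\hat e)=\exp[\theta(\hat a_R^\dagger\hat e-\hat a_R\hat e^\dagger)].
\end{equation}
This beam splitter is a gate of type (iii). In the limiting model, three gates of type (iv) exchange any mode with an auxiliary mode, up to a phase rotation, just as three controlled-NOT gates exchange two qubits. We run the following circuit in both models.

\emph{Stage 1.} Apply $\hat B_{-\pi/2}(\hat e_1)$, with $\hat e_1$ initially in vacuum. This moves the content of $R$ to $\hat e_1$ and leaves $R$ in vacuum.

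\emph{Stage 2.} Move $\tilde a_+$ and $\tilde a_-$ into $\mathcal K$ with gates of type (iv). In the limiting model, $\mathcal K$ now holds a purification of $\rho_I$. Apply a channel on $\mathcal K$ that converts this purification into $\psi_{SI}$. Choose it so that, for every input, $S$ lies in a fixed finite span of number states. Then apply $\cL$ to $S$, and call the output $\hat e_2$. Both channels are implemented by unitaries on $\mathcal K$.

\emph{Stage 3.} Apply $\hat B_{\pi/2}(\hat e_2)$, which moves the channel output into $R$.

\emph{Part (a).} Stop after Stage 1, and move $\hat a_I$ into an auxiliary mode $\hat e_3$ with three gates of type (iv). Their $L$-port versions act only on $U$, $A$, the vacuum in $R$ and $\hat e_3$. They therefore implement a channel from $UA$ to $\hat e_3$, and data processing gives $I(R;UA)_P\ge I(e_1;e_3)$. By Lemma~\ref{lem:clt} and the continuity theorem, the state of $\hat e_1$ and $\hat e_3$ tends to $\rho_{RI}$, up to a local phase rotation. Lower semicontinuity of the mutual information proves (a).

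\emph{Part (b).} Let $\psi^{(L)}_{USA}$ be the state just before $\cL$ is applied, with $U$ measured. All earlier gates are block diagonal in $U$ and act trivially on $A$, so its marginal is exactly $P_{UA}$. The photon number of $S$ is bounded, so its mean converges by Lemma~\ref{lem:clt}.

The left side of Eq.~\eqref{penalty} is the change of $\langle\hat E_L\rangle$ over the circuit. In the limiting model the circuit does not act on $I$, so the right side is the change of $\langle\hat E_\infty\rangle$. Stage 2 commutes with these operators. It remains to compare the changes during each beam splitter, as $\theta$ runs from $0$ to its final value.

Let $\Psi_\theta$ be the state during this rotation, and let $\hat e$ be the auxiliary mode involved. In both models,
\begin{equation}
\frac d{d\theta}\langle\hat E\rangle=\langle\hat J^\dagger\hat e+\hat J\hat e^\dagger\rangle,\qquad\hat J^\dagger=[\hat E,\hat a_R^\dagger].
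\label{flow}
\end{equation}
Differentiation is justified at fixed $L$ because all photon numbers involved, and all $|u_j|$, have finite moments of every order. Since $\ln w$ is piecewise linear,
\begin{equation}
\begin{aligned}
\hat J_L^\dagger&=\frac1{\sqrt L}\sum_j\big(\mu_+\hat c_{j,+}^\dagger-\mu_-\hat c_{j,-}^\dagger\big),\\
\hat J_\infty^\dagger&=\mu_+\sqrt{1+s}\,\hat a_+^\dagger-\mu_-\sqrt s\,\hat a_-.
\end{aligned}
\end{equation}
These operators correspond exactly under Eq.~\eqref{dict}. The right side of Eq.~\eqref{flow} is thus a fixed linear combination of terms $\langle\hat y_L\hat v\rangle$, where $\hat y$ is a field of $\hat a_\pm$ and $\hat v$ is a quadrature of $\hat e$. The observables $\hat y_L$ and $\hat v$ commute, and their joint distribution converges by Lemma~\ref{lem:clt}. We now show that their product is uniformly integrable.

The idlers stay thermal throughout. At the start of either rotation, each of $R$ and $\hat e$ is thermal, in vacuum, or the output of $\cL$ on boundedly many photons. The rotation conserves their total photon number. Moreover,
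\begin{equation}
\hat c_j=L^{-1/2}\hat a_R+\sqrt{1-1/L}\,\hat b_j,
\end{equation}
where $\hat b_j$ is a normalized combination of idlers. Hence every moment of $\hat c_j^\dagger\hat c_j$ and of $\hat e^\dagger\hat e$ is bounded uniformly in $j$, $L$ and $\theta$.

Next, $[\hat y_L,\hat a_R]=L^{-1}\sum_j[\hat y_1,\hat c]^{(j)}$. Each summand, and its adjoint, is relatively bounded by $\hat c_j^\dagger\hat c_j+1$. Therefore
\begin{multline}
\big\|[\hat y_L,\hat a_R^\dagger\hat e-\hat a_R\hat e^\dagger]\Psi_\theta\big\|\\
\le\frac{\mathrm{const}}L\sum_j\big\|(\hat c_j^\dagger\hat c_j+1)(\hat e^\dagger\hat e+1)^{1/2}\Psi_\theta\big\|,
\end{multline}
which is uniformly bounded. The left side bounds the rate of change of $\|\hat y_L\Psi_\theta\|$. This norm starts at $\|\hat y_1\omega\|$ and is unchanged by Stage 2, so it too is uniformly bounded. H\"older's inequality now gives
\begin{equation}
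\langle|\hat y_L\hat v|^{4/3}\rangle\le\langle\hat y_L^2\rangle^{2/3}\langle\hat v^4\rangle^{1/3}\le\mathrm{const}.
\end{equation}

It follows that the right side of Eq.~\eqref{flow} is uniformly bounded and converges, for every $\theta$, to its value in the limiting model. Integrating over the two rotations by dominated convergence proves Eq.~\eqref{penalty}.\qed

\end{document}
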